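# A multiple filter test on all time scales for renewal processes with varying variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple filter test of Messer et al. (2014) looks for rate changes in a point process by comparing event counts in adjacent windows. Its limit theorem treats windows proportional to the recording time $n$. Under polynomial moments, the later theory requires windows that grow like a power of $n$. We prove a limit theorem that holds jointly for all windows containing at least $k_n$ events, where $k_n/\log n\to\infty$ arbitrarily slowly. It covers every renewal process with varying variance, needs no moment beyond the second, and permits variance changes on the scale of the whole recording. This requires a new variance estimator, since the original one provably fails on small windows. For i.i.d. life times with finite variance, or independent life times with bounded moments of order $p>2$, we also obtain the limit of the additively penalized maximum over all windows. The resulting test has exact asymptotic level and attains the optimal detection constant. The order $\log n$ cannot be lowered.

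## 1. Introduction

Many methods for analysing neuronal spike trains presuppose a constant firing rate. Checking this assumption is difficult for three reasons. A rate change may last for a tiny fraction of the recording, the regularity of firing may vary while the rate stays constant, and occasional long pauses make light tails an unattractive assumption.

Building on Steinebach and Eastwood (1995), Messer et al. (2014) introduced the multiple filter test (MFT) for renewal processes with varying variance (RPVVs). Their Theorem 3.1 states that the studentized difference of the counts in two adjacent windows converges to a Gaussian process if the window is a fixed fraction of the recording time $n$. Messer et al. (2017) admitted weak dependence. Levajković and Messer (2023) treated a continuum of windows, still of order $n$, for sequences of observations. Kirch and Klein (2023) obtained a Gumbel limit for a single sublinear window $H$, provided $H\gg r_n^2\log n$, where $r_n$ is the error in a strong invariance principle. With $p$ moments, this restricts $H$ to be larger than about $n^{2/p}$.

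For Gaussian noise, Dümbgen and Spokoiny (2001) showed how to combine all scales optimally through an additive penalty; see Rivera and Walther (2013) for Poisson processes. In sequence models, this penalty has been justified for windows above $\log^3 n$ in exponential families [Frick, Munk and Sieling (2014)] and above a power of $n$ under polynomial moments [Dette, Eckle and Vetter (2020)]. Köhne and Mies (2025) reach all scales with a multiplicative weight. They assume sub-Gaussian errors and obtain convergence only in the upper part of the distribution.

Here we obtain full weak convergence under low moments, for all windows with more than logarithmically many events. Section 2 enlarges the RPVV class. Section 3 introduces the variance estimator and states the main theorem, which contains that of Messer et al. (2014). It also gives a test that requires no regularity of the variances in time. Section 4 shows that the estimator had to be changed, gives lower bounds for the smallest window, and determines the detection boundary. All proofs are in the Appendix.

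That studentization can replace moment assumptions is well known [Csörgő, Lin and Shao (1994); Jing, Shao and Wang (2003)]. It underlies the Hölderian invariance principles of Račkauskas and Suquet (2001), which Fryzlewicz (2024) applies to change points with weights above the critical order. Locally studentized scans have been studied for heteroscedastic Gaussian data [Pein, Sieling and Munk (2017)] and symmetric data [Walther (2022)]. Wu, Guo and Zhou (2026) approximate maxima of self-normalized sums whose correlations stay away from one, a condition that sliding windows violate.

We borrow the penalty from Dümbgen and Spokoiny. We also use the standard linearization of self-normalized sums [de la Peña, Klass and Lai (2004)] and a bounded exponent in the spirit of Catoni (2012). No strong approximation is needed.

## 2. The point process model

### 2.1. Renewal processes with a variance profile

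We observe events $0<S_1<S_2<\cdots$ on $(0,n]$, where $n\to\infty$ through the reals. With $S_0=0$, the life times are $\xi_i=S_i-S_{i-1}$, and $N_u$ counts the events in $(0,u]$. The law of the process may depend on $n$.

**Definition 2.1.** The process has *variance profile* $v$ if its life times are independent and positive and, for constants $\mu,c,\sigma_0>0$,

$$\mathbb E\xi_i=\mu,\qquad \operatorname{Var}\xi_i\le c\qquad\text{for all } i,n, \tag{1}$$

$$\frac1n\sum_{i\le 2n/\mu}\mathbb E\big[(\xi_i-\mu)^2\mathbf 1\{|\xi_i-\mu|>\theta\sqrt n\}\big]\to0\qquad\text{for all }\theta>0, \tag{2}$$

$$\frac\mu n\sum_{i\le nu/\mu}\operatorname{Var}\xi_i\to v(u)\qquad\text{for }0\le u\le2, \tag{3}$$

where $v(u')-v(u)\ge\sigma_0^2(u'-u)$ for $u<u'$. The process is *nondegenerate* if $\inf_{n,i}\mathbb E\min\{(\xi_i-\mu)^2,1\}>0$.

By (1), $v$ is Lipschitz. We measure the tails of the life times by

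$$\omega(\lambda)=\sup_{n,i}\mathbb E\big[(\xi_i-\mu)^2\min\{1,\lambda|\xi_i-\mu|\}\big],\qquad\lambda\ge0.$$

This function is nondecreasing and bounded by $c$, and $\omega(K\lambda)\le K\omega(\lambda)$ for $K\ge1$. We have $\omega(0+)=0$ exactly when the squared life times are uniformly integrable. Bounded $p$th moments, $2<p\le3$, give $\omega(\lambda)=O(\lambda^{p-2})$.

### 2.2. Examples

An RPVV in the sense of Messer et al. (2014) is a fixed sequence of life times with positive variances that satisfies (1)–(3) with $v(u)=\sigma^2u$, together with a strong law for the $\xi_i^2$. Hence every RPVV is covered, and we shall not need that strong law. Definition 2.1 also admits a neuron that fires regularly during the first half of the recording and irregularly during the second.

If the variances are bounded away from zero and $\omega(0+)=0$, then (2) holds. The process is then also nondegenerate, since for $K\ge1$

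$$\operatorname{Var}\xi_i\le K^2\,\mathbb E\min\{(\xi_i-\mu)^2,1\}+\omega(1/K).$$

### 2.3. The full model

The null hypothesis $H_0$ is that the process satisfies Definition 2.1. Under the alternative, it switches at change points between such processes with different means. Our power result restricts only the two windows next to one change point, so the number of change points is arbitrary.

## 3. The multiple filter test on all windows

### 3.1. Derivation of the test

Let $\Delta=\{(h,t):0<h\le t\le1-h\}$, and let $\Delta_\eta$ be its part with $h\ge\eta$. Throughout,

$$H=nh,\qquad \ell=\log(1/h),\qquad \Psi(h)=\sqrt{2\log(1/(2h))}.$$

Let $N_{\rm le}$ and $N_{\rm ri}$ count the events in $(nt-H,nt]$ and $(nt,nt+H]$. The filtered derivative of Messer et al. (2014) is

$$G_{h,t}=\frac{N_{\rm ri}-N_{\rm le}}{\hat s},\qquad \hat s^2=H\Big(\frac{\hat\sigma_{\rm le}^2}{\hat\mu_{\rm le}^3}+\frac{\hat\sigma_{\rm ri}^2}{\hat\mu_{\rm ri}^3}\Big).$$

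Here $\hat\mu$ and $\hat\sigma^2$ are the sample mean and variance of the life times lying entirely in the respective window, and $G_{h,t}=0$ when the ratio is undefined.

Fix integers $k_n$ with

$$k_n/\log n\to\infty,\qquad k_n/n\to0. \tag{4}$$

Call $(h,t)$ *admissible* if both windows contain at least $k_n$ events. With $\tilde s$ from (5) below, put

$$\tilde G_{h,t}=\frac{N_{\rm ri}-N_{\rm le}}{\tilde s}$$

if $(h,t)$ is admissible and $\tilde s>0$, and $\tilde G_{h,t}=0$ otherwise. For a sequence $0\le\gamma_n\to0$, the test statistic is

$$M_n=\sup_{(h,t)\in\Delta}\big\{|\tilde G_{h,t}|-(1+\gamma_n)\Psi(h)\big\}.$$

The choice $\gamma_n=0$ gives the Dümbgen–Spokoiny penalty.

### 3.2. Variance estimation

A long life time that crosses the edge of a window lowers the count without entering $\hat s$. We therefore join the two ends of each window. A window with $N$ events then has $N$ *circular life times* $\zeta_1,\dots,\zeta_N$, namely its $N-1$ complete life times and the sum of its two end pieces. They add up to $H$. Put

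$$\tilde\mu=\frac HN,\qquad \tilde\sigma^2=\max\Big\{\frac1N\sum_{j=1}^N(\zeta_j-\tilde\mu)^2,\ \kappa\tilde\mu^2\Big\},$$

and

$$\tilde s^2=H\Big(\frac{\tilde\sigma_{\rm le}^2}{\tilde\mu_{\rm le}\tilde\mu_{\rm ri}^2}+\frac{\tilde\sigma_{\rm ri}^2}{\tilde\mu_{\rm ri}\tilde\mu_{\rm le}^2}\Big). \tag{5}$$

With this choice, $\tilde G$ is Welch's statistic for the circular life times:

$$\tilde G_{h,t}=\frac{\tilde\mu_{\rm le}-\tilde\mu_{\rm ri}}{\sqrt{\tilde\sigma_{\rm le}^2/N_{\rm le}+\tilde\sigma_{\rm ri}^2/N_{\rm ri}}}. \tag{6}$$

The floor $\kappa\ge0$ guards against almost deterministic stretches, which an RPVV may contain. We assume:

**(K)** Either $\kappa=0$ and the process is nondegenerate, or $\kappa$, which may depend on the data, converges in probability to a constant in $(0,\sigma_0^2/\mu^2)$.

For every RPVV, half the squared empirical coefficient of variation of the whole recording satisfies (K), by Lemma A.3.

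### 3.3. Limit distribution under $H_0$

For a standard Brownian motion $W$, let

$$L^v_{h,t}=\frac{W_{v(t+h)}-2W_{v(t)}+W_{v(t-h)}}{\sqrt{v(t+h)-v(t-h)}},\qquad M^v=\sup_\Delta\big\{|L^v_{h,t}|-\Psi(h)\big\}.$$

For linear $v$, the law of $L^v$ is free of parameters and is the limit found by Messer et al. (2014). Put $\delta_n=\sqrt{\log n/k_n}$ and

$$\varepsilon_n=\begin{cases}\delta_n&\text{if, for each }n,\text{ the life times are identically distributed},\\ \delta_n+\omega(\delta_n)&\text{otherwise.}\end{cases}$$

Weak convergence of processes on $\Delta$ refers to the uniform distance $\min\{1,\sup_\Delta|x-y|\}$. It means convergence of the outer expectations of all bounded Lipschitz functionals.

**Theorem 3.1.** *Let the process have variance profile $v$, and assume (4) and (K).*

*(a) Let $w:(0,1/2]\to(0,\infty)$ be continuous. Then*

$$\big(\tilde G_{h,t}/w(h)\big)_{(h,t)\in\Delta}\xrightarrow{d}\big(L^v_{h,t}/w(h)\big)_{(h,t)\in\Delta}$$

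*if and only if $w(h)/\sqrt{\log(1/h)}\to\infty$ as $h\to0$. Moreover, $\sup_{\Delta_\eta}|\tilde G-G|\to0$ in probability for every $\eta\in(0,1/2]$.*

*(b) If $\varepsilon_n\to0$, in particular if the squared life times are uniformly integrable, then*

$$\sup_\Delta\frac{|\tilde G_{h,t}|}{\sqrt{2\log(1/h)}}\xrightarrow{d}\sup_\Delta\frac{|L^v_{h,t}|}{\sqrt{2\log(1/h)}}.$$

*(c) The variable $M^v$ is finite and has a continuous distribution function $F^v$. If*

$$\varepsilon_n=o\big(\gamma_n+(\log n)^{-1/2}\big), \tag{7}$$

*then $M_n\xrightarrow{d}M^v$.*

Restricting (a) to one value of $h$ and to linear $v$ gives Theorem 3.1 of Messer et al. (2014). Condition (7) holds in the following cases.

| Life times | Smallest count | $\gamma_n$ |
|---|---|---|
| i.i.d., finite variance | $k_n\gg\log^2n$ | $0$ |
| bounded $p$th moments, $2<p\le3$ | $k_n\gg(\log n)^{(p-1)/(p-2)}$ | $0$ |
| either of the above | $k_n\gg\log n$ | $1/\log(k_n/\log n)$ |
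| uniformly integrable squares | $k_n\gg\log n$ | $\sqrt{\varepsilon_n}$ |

The third choice requires no knowledge of $p$. All three parts of the theorem rest on the following bound for small windows.

**Proposition 3.2.** *Under the assumptions of Theorem 3.1, there is a constant $C$ with the following property. For each $\eta\in(0,e^{-2}]$, with probability at least $1-C/\log(1/\eta)-o(1)$,*

$$|\tilde G_{h,t}|\le\sqrt{2\ell}+C\frac{\log\ell}{\sqrt\ell}+C\varepsilon_n\sqrt\ell\qquad\text{for all }(h,t)\in\Delta\text{ with }h\le\eta. \tag{8}$$

### 3.4. The rejection threshold

For an RPVV, we reject when $M_n$ exceeds the $(1-\alpha)$-quantile of $M^v$ with $v(u)=u$. Under (7), this test has asymptotic level $\alpha$.

In general, the profile can be estimated and the limit simulated, as is customary for nonstationary noise [cf. Köhne and Mies (2025)]. With $r=\lceil\sqrt{N_n}\rceil$, let $\hat v$ interpolate linearly between the values

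$$\hat v(j/r)=\frac1{N_n}\sum_{i\le jN_n/r}(\xi_i-n/N_n)^2,\qquad j=0,\dots,r.$$

Reject when $\hat v$ is strictly increasing and $F^{\hat v}(M_n)>1-\alpha$. The variances now need not converge in any sense.

**Corollary 3.3.** *Let the life times be independent and positive and satisfy (1), with variances bounded away from zero and $\omega(0+)=0$. Take $\kappa=0$, and assume (4) and (7). Then the rejection probability tends to $\alpha$.*

## 4. Evaluation of the test

### 4.1. The estimator and the smallest window

With the original estimator, windows below a power of $n$ cannot be used.

**Proposition 4.1.** *Let the life times be i.i.d. with $P(\xi_1>y)=y^{-p}$ for $y\ge1$, where $p>2$. If $\log n\ll nh_n\ll n^{2/p}/\log n$, then*

$$\sup_t|G_{h_n,t}|/\sqrt{\log n}\to\infty\qquad\text{in probability.}$$

For the new statistic, neither the order $\log n$ nor the exponent $(p-1)/(p-2)$ can be lowered.

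**Proposition 4.2.** *Take $\kappa=0$.*

*(a) If $k_n=O(\log n)$ and the life times are i.i.d. uniform on $\{2,4\}$, then $M_n\to\infty$ in probability for every choice of $\gamma_n\to0$.*

*(b) Let $2<p\le3$, $\gamma_n=0$ and $k_n=o((\log n)^{(p-1)/(p-2)})$. There is a nondegenerate process, with law depending on $n$, linear variance profile and bounded $p$th moments, for which $M_n\to\infty$ in probability.*

### 4.2. Detection probability

Let $(h_n,t_n)\in\Delta$, with $h_n\to0$ and $nh_n/k_n\to\infty$. Suppose that the observed process agrees on the left and right windows with processes $\Phi_1$ and $\Phi_2$, respectively. Each $\Phi_s$ has independent positive life times with mean $\mu_s=\mu_{s,n}\to\mu>0$ and uniformly integrable squares. Their variances lie between $\sigma_0^2>0$ and $\sigma^2+o(1)$. Set

$$\rho_n=\frac{|\mu_1-\mu_2|}{2\sigma}\sqrt{\frac{nh_n}{\mu\log(1/h_n)}}.$$

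**Proposition 4.3.** *Assume (4), and take $\kappa=0$.*

*(a) If $\liminf\rho_n>1$, then $M_n\to\infty$ in probability.*

*(b) Let $0<\rho<1$. For any tests of asymptotic level $\alpha$ under the unit Poisson process, there are Poisson alternatives of the above form, with $\mu=\sigma=1$ and $\rho_n\to\rho$, against which the power is at most $\alpha+o(1)$.*

Thus the test for RPVVs attains the same detection constant as the best test that knows the process to be Poisson.

## 5. Discussion

Once the variance estimator accounts for the end pieces of each window, the MFT can use all windows with more than logarithmically many events. The choice of a window set is replaced by one minimal event count. Neither heavy tails with finite variance nor changes in regularity force this count to grow polynomially.

The results are asymptotic and assume independent life times. We have not shown that the order $\log^2n$ in the first row of the table is optimal. Nor do we treat Gumbel limits for a single small window or the localization of change points.

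## Appendix

Section A.1 proves a maximal inequality. Sections A.2 and A.3 treat large and small windows, and Section A.4 treats the limit process. The remaining two sections assemble the proofs.

The statistics do not depend on the unit of time, so in Sections A.1–A.5 we take $\mu=1$ and write $X_i=\xi_i-1$. Constants $C$ may change from line to line but do not depend on $n,h,t,\eta$, and $n$ is sufficiently large. The indices $s=1,2$ stand for the left and right windows.

### A.1. Technical preliminaries

If $Y_1,\dots,Y_m$ are independent and nonnegative, with $\mathbb EY_i\ge a>0$ and $\mathbb EY_i^2\le b$, then

$$P\Big(\sum_{i\le m}Y_i\le ma/2\Big)\le e^{-ma^2/(8b)}. \tag{9}$$

This follows from $\mathbb Ee^{-\theta Y_i}\le e^{-\theta a+\theta^2b/2}$ with $\theta=a/(2b)$. Define

$$g(y)=\max\{y-y^2/2,\,-2\},\qquad \phi_i(\lambda)=\mathbb Ee^{g(\lambda X_i)}-1,\qquad U_i(\lambda)=g(\lambda X_i)-\phi_i(\lambda).$$

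**Lemma A.1.** *For all $i$ and all real $\lambda,\lambda'$:*

*(i) $|\phi_i(\lambda)|\le C\lambda^2\omega(|\lambda|)\le C\lambda^2$;*

*(ii) $|\phi_i(\lambda)-\phi_i(\lambda')|\le C|\lambda^2-\lambda'^2|$ if $\lambda\lambda'\ge0$;*

*(iii) $\phi_i(\lambda)+\phi_i(-\lambda)\le0$.*

*Proof.* We have $\phi_i(\lambda)=\mathbb Ef(\lambda X_i)$ with $f(y)=e^{g(y)}-1-y$. The function $f$ is Lipschitz, $f(0)=0$, and $f'(y)=-y^2+O(|y|^3)$ near zero. Hence $|f'(y)|\le C\min\{y^2,1\}\le C|y|$ almost everywhere, and $|f(y)|\le Cy^2\min\{|y|,1\}$. This gives (i) and (ii).

If neither $g(y)$ nor $g(-y)$ equals $-2$, then $e^{g(y)}+e^{g(-y)}=2e^{-y^2/2}\cosh y\le2$. Otherwise this sum is at most $e^{1/2}+e^{-2}<2$. This gives (iii). ∎

**Lemma A.2.** *Let $b\ge1$ be an integer, $m\ge1$, and $b\lambda_s^2\le1$ for $s=1,2$. Let $(J_1,J_2)$ range over the pairs of nonempty integer intervals in $[1,2n]$ with $\max J_1<\min J_2$ and $\max J_2-\min J_1\le m$. Then*

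$$\mathbb E\max_{J_1,J_2}\exp\Big(\sum_{s=1}^2\sum_{i\in J_s}U_i(\lambda_s)\Big)\le C\Big(1+\frac nb\Big)\Big(1+\frac mb\Big)^3.$$

*Proof.* Note that $\mathbb Ee^{U_i}=(1+\phi_i)e^{-\phi_i}\le1$ and $|U_i|\le3$. Since $|g(y)-y|\le Cy^2$ and $|g(y)|\le C|y|$, both $|\mathbb EU_i(\lambda)|$ and $\operatorname{Var}U_i(\lambda)$ are at most $C\lambda^2$.

Divide the positive integers into consecutive blocks of length $b$. For a block $B$ and $\lambda\in\{\lambda_1,\lambda_2\}$, let $O_B(\lambda)\ge0$ be the largest sum of the $U_i(\lambda)$ over a possibly empty subinterval of $B$. If $T_1,\dots,T_b$ are the centered partial sums in $B$, then $O_B\le C+2\max_k|T_k|$. Their increments are bounded and have total variance at most $C$, so $\mathbb Ee^{\pm8T_b}\le C$. Doob's $L^2$ inequality for the submartingales $e^{\pm4T_k}$ now gives $\mathbb Ee^{4O_B}\le C$.

Classify the pairs $(J_1,J_2)$ by the blocks containing their four endpoints. There are at most $C(1+n/b)(1+m/b)^3$ classes. Within a class, the exponent is bounded by a fixed sum over the blocks strictly between the end blocks of each $J_s$, plus at most four terms $O_B$. The fixed sum is independent of these terms, and its exponential has expectation at most one. Hölder's inequality bounds the contribution of each class by $C$. ∎

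### A.2. Convergence of the counting process and of the estimators

Consider a window of length $H$ whose events are $S_{r+1},\dots,S_{r+N}$. Its complete life times have indices in $J=\{r+2,\dots,r+N\}$. Its remaining circular life time $\zeta$ satisfies $0<\zeta\le\xi_{r+1}+\xi_{r+N+1}$. Put

$$D=H-N=\sum_{i\in J}X_i+(\zeta-1),\qquad V=\sum_{i\in J}X_i^2+(\zeta-1)^2,\qquad V^*=\max\{V,\kappa H^2/N\}.$$

Then

$$N\tilde\sigma^2=\max\{V-D^2/N,\ \kappa H^2/N\}\ge V^*-D^2/N. \tag{10}$$

The next lemma follows the route of Messer et al. (2014), with weak laws in place of strong ones.

**Lemma A.3.** *The processes $Y_n(u)=n^{-1/2}\sum_{i\le nu}X_i$ converge weakly to $W_{v(u)}$ in the uniform distance on $[0,2]$. Furthermore,*

$$\max_{i\le2n}\xi_i=o_P(\sqrt n),\qquad \sup_{u\le2}\Big|\frac1n\sum_{i\le nu}X_i^2-v(u)\Big|=o_P(1), \tag{11}$$

$$\sup_{u\le1}\big|n^{-1/2}(N_{nu}-nu)+Y_n(u)\big|=o_P(1). \tag{12}$$

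*Under (4) and (K), we have $\tilde G-G=o_P(1)$ and $\tilde G\xrightarrow{d}L^v$ in the uniform distance on each $\Delta_\eta$.*

*Proof.* The first assertion is Prokhorov's (1956) invariance principle for independent centered arrays that satisfy the Lindeberg condition and whose cumulative variances converge to a continuous function. Condition (2) gives the first part of (11).

For the second part, split $X_i^2$ according to whether $|X_i|\le\theta\sqrt n$. The normalized sum of the small terms has variance at most $2c\theta^2$, and that of the large terms has expectation $o(1)$. Letting $\theta\to0$ proves convergence for each $u$. Monotonicity and the continuity of $v$ make it uniform.

Since $\max_{i\le2n}|S_i-i|=O_P(\sqrt n)$, we have $N_n+1\le2n$ with probability tending to one, and $N_{nu}/n\to u$ uniformly in probability. Now (12) follows from

$$nu-N_{nu}=\sum_{i\le N_{nu}}X_i+(nu-S_{N_{nu}}),\qquad 0\le nu-S_{N_{nu}}\le\max_{i\le2n}\xi_i,$$

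and the continuity of the limit of $Y_n$.

Uniformly over windows $(na,nb]\subset(0,n]$ with $b-a\ge\eta$, we obtain $N/n\to b-a$ and $\zeta=o_P(\sqrt n)$. Hence $\hat\mu,\tilde\mu\to1$. By (11), both $\hat\sigma^2$ and $\tilde\sigma^2$ converge to $(v(b)-v(a))/(b-a)$. Here the floor is inactive with probability tending to one, by (K).

With probability tending to one, all of $\Delta_\eta$ is admissible. Therefore $G$ and $\tilde G$ both equal

$$-\frac{Y_n(t+h)-2Y_n(t)+Y_n(t-h)}{\sqrt{v(t+h)-v(t-h)}}+o_P(1)$$

uniformly on $\Delta_\eta$. ∎

### A.3. Small windows

**Lemma A.4.** *There are constants $0<c_0\le1\le C_0$ and events $E_n$ with $P(E_n)\to1$ on which every window in $(0,n]$ with $N\ge k_n$ events satisfies*

$$J\subset[1,2n],\qquad N\le3H,\qquad V\le C_0n,\qquad V^*\ge c_0H.$$

*In particular, admissible pairs have $H\ge k_n/3$ and $\ell\le\log n$ on $E_n$.*

*Proof.* If $N_n+1\le2n$, then $J\subset[1,2n]$ and $V\le3+3\sum_{i\le2n}X_i^2$. By (11), this bound is at most $C_0n$ with probability tending to one.

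Put $a_0=\inf_{n,i}\mathbb E\min\{X_i^2,1\}$. Apply (9) to the $\xi_i$ and, if $a_0>0$, to the $\min\{X_i^2,1\}$. By (4) and a union bound, with probability tending to one, every integer interval $I\subset[1,2n]$ with $|I|\ge k_n-1$ satisfies

$$\sum_{i\in I}\xi_i\ge|I|/2,\qquad \sum_{i\in I}X_i^2\ge a_0|I|/2. \tag{13}$$

Thus $H\ge(N-1)/2\ge N/3$. In the second case of (K), the bound $V^*\ge\kappa H/3$ finishes the proof. In the first case $a_0>0$. Then $V\ge a_0N/3\ge a_0H/6$ if $N\ge H/2$, while $V\ge D^2/N\ge H/2$ if $N<H/2$. ∎

The next bound is simultaneous in $\lambda_1$ and $\lambda_2$, so these may afterwards be chosen from the data.

**Lemma A.5.** *For every $A\ge1$ there is a constant $C_A$ such that, for $\eta\le e^{-2}$, the following holds with probability at least $1-C_A/\log(1/\eta)-o(1)$. For all admissible $(h,t)$ with $h\le\eta$, and all $\lambda_1,\lambda_2$ with $\lambda_s^2V_s^*\le A\ell$,*

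$$\sum_{s=1}^2\Big(\lambda_sD_s-\frac{\lambda_s^2V_s^*}2\Big)\le\ell+10\log\ell+C_A+\sum_{s=1}^2\sum_{i\in J_s}\phi_i(\lambda_s). \tag{14}$$

*Proof.* Constants in this proof may depend on $A$. Put $A'=A/c_0$, and group the windows by the integer $j$ with $e^{-j}<h\le e^{1-j}$. On $E_n$, only levels with $j>\log(1/\eta)$ and $e^j\le3en/k_n$ occur. For these levels, (4) gives

$$\Lambda_j^2:=5A'je^j/n\le1.$$

Consider the grid

$$\Gamma_j=\{0\}\cup\{\pm n^{-1/2}(1+1/j)^r:r=0,1,\dots\}.$$

It has at most $Cj^2$ points in $[-\Lambda_j,\Lambda_j]$. For each pair $(\lambda_1',\lambda_2')$ of these points, apply Lemma A.2 with $b=\lfloor\Lambda_j^{-2}\rfloor$ and $m=6ne^{1-j}$. Its right side is at most $Cj^4e^j$. By Markov's inequality and a union bound,

$$\sum_s\sum_{i\in J_s}U_i(\lambda_s')\le j+10\log j \tag{15}$$

holds for all these grid points and all pairs of intervals in that lemma, except with probability at most $Cj^{-2}$. Summing over $j$ gives an exceptional probability of at most $C/\log(1/\eta)$.

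Assume that $E_n$ and all the inequalities (15) hold, and fix $(h,t)$ and $\lambda_1,\lambda_2$ as in the statement. Since $N_1+N_2\le6H\le m$, the index sets of the two windows are covered by (15). Also, $\lambda_s^2\max\{H,V_s\}\le A'j$.

Round $\lambda_s$ to an adjacent point $\lambda_s'$ of $\Gamma_j$, in the direction that makes $\lambda_s'D_s\ge\lambda_sD_s$. Then

$$\lambda_s\lambda_s'\ge0,\qquad |\lambda_s'^2-\lambda_s^2|\le3\lambda_s^2/j+1/n.$$

It follows that $|\lambda_s'|\le\Lambda_j$ and

$$|\lambda_s'^2-\lambda_s^2|\max\{H,V_s\}\le3A'+C_0.$$

Use $y-y^2/2\le g(y)$ for the complete life times and $y-y^2/2\le1/2$ for the remaining circular one. This yields

$$\begin{aligned}\lambda_sD_s-\tfrac12\lambda_s^2V_s^*&\le\lambda_s'D_s-\tfrac12\lambda_s'^2V_s+C\\&\le\sum_{i\in J_s}g(\lambda_s'X_i)+C\\&\le\sum_{i\in J_s}U_i(\lambda_s')+\sum_{i\in J_s}\phi_i(\lambda_s)+C.\end{aligned}$$

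The last step uses Lemma A.1(ii) and $|J_s|\le3H$. Sum over $s$, and apply (15) and $j\le\ell+1$. ∎

*Proof of Proposition 3.2.* We work on $E_n$ and apply Lemma A.5 twice. Let $(h,t)$ be admissible with $h\le\eta$.

*Step 1: a rough bound.* Take $A=1$. Choose $\lambda_s=\operatorname{sign}(D_s)\sqrt{\ell/V_s^*}$ for one window and zero for the other. By Lemma A.1(i), the last sum in (14) is at most $CH\ell/V_s^*\le C\ell$. Hence, for a constant $C_1\ge1$,

$$D_s^2\le C_1\ell V_s^*,\qquad s=1,2. \tag{16}$$

By (10), this gives $N_s\tilde\sigma_s^2\ge(1-C_1\delta_n^2)V_s^*$. Define

$$R^2=N_2^2V_1^*+N_1^2V_2^*,\qquad Z=\frac{N_2D_1-N_1D_2}{R}=\frac{H(N_2-N_1)}{R}.$$

The Cauchy–Schwarz inequality and (16) give $Z^2\le2C_1\ell$. By (5),

$$H^2\tilde s^2=N_2^2N_1\tilde\sigma_1^2+N_1^2N_2\tilde\sigma_2^2\ge(1-C_1\delta_n^2)R^2.$$

Consequently,

$$\tilde G_{h,t}^2\le Z^2+C\delta_n^2\ell. \tag{17}$$

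*Step 2: the sharp bound.* Take $A=2C_1$, $\lambda_1=ZN_2/R$ and $\lambda_2=-ZN_1/R$. Then

$$\sum_s\lambda_sD_s=\sum_s\lambda_s^2V_s^*=Z^2\le A\ell.$$

Thus (14) applies and gives

$$Z^2/2\le\ell+10\log\ell+C+\Sigma,\qquad \Sigma=\sum_s\sum_{i\in J_s}\phi_i(\lambda_s). \tag{18}$$

Moreover, $\lambda_s^2\le C\ell/H\le C\delta_n^2$. Lemma A.1(i) therefore gives $\Sigma\le C\ell\,\omega(\delta_n)$.

*Step 3: identically distributed life times.* In this case $\phi_i=\phi$, and the contributions of the two windows nearly cancel. Since $\lambda_1$ and $-\lambda_2$ have the same sign, Lemma A.1 gives

$$\begin{aligned}\Sigma&\le(N_1-N_2)\phi(\lambda_1)+(N_2-1)\big(\phi(\lambda_1)-\phi(-\lambda_2)\big)\\&\le C|N_1-N_2|\lambda_1^2+CN_2|\lambda_1^2-\lambda_2^2|.\end{aligned}$$

By the definition of $Z$,

$$|N_1-N_2|\,|\lambda_1|=N_2|\lambda_1+\lambda_2|=Z^2N_2/H\le3Z^2.$$

Hence $\Sigma\le CZ^2(|\lambda_1|+|\lambda_2|)\le C\ell\delta_n$.

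In both cases, (17) and (18) give $\tilde G_{h,t}^2\le2\ell+20\log\ell+C+C\varepsilon_n\ell$. Since $\ell\ge2$, taking square roots proves (8). For inadmissible pairs, (8) is trivial. ∎

### A.4. The limit process

The arguments in this section are standard, and we include them for completeness.

**Lemma A.6.** *Let $v$ be a variance profile.*

*(i) Almost surely, $\limsup_{h\to0}\sup_t\{|L^v_{h,t}|-\Psi(h)\}\le0$.*

*(ii) For any sequence $h_j\to0$, almost surely $\limsup_j\sup_t|L^v_{h_j,t}|/\sqrt{2\log(1/h_j)}\ge1$.*

*(iii) $M^v$ is finite and has no atoms.*

*(iv) Let $v_n$ be continuous on $[0,1]$, with $v_n(0)=0$ and all difference quotients at least a fixed $s_0>0$. If $v_n\to v$ uniformly, then $F^{v_n}\to F^v$ uniformly.*

*Proof.* For $x\le y\le z$ in a fixed bounded subinterval of $[0,\infty)$, with $x<z$, put

$$B(x,y,z)=(W_z-2W_y+W_x)/\sqrt{z-x}.$$

This variable is standard normal. If $e^{-j}<z-x\le e^{1-j}$, round $x,y,z$ down to multiples of $e^{-j}/j^2$. There are at most $Ce^jj^6$ rounded triples. By the Borel–Cantelli lemma, almost surely they all satisfy $|B|\le\sqrt{2j+16\log j}$ for large $j$.

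By Lévy's modulus of continuity, rounding changes the numerator by $O(e^{-j/2}j^{-1/2})$. It changes the denominator by a factor $1+O(j^{-2})$. Thus, almost surely and uniformly as $z-x\to0$,

$$|B(x,y,z)|\le\sqrt{2\log(1/(z-x))}+o(1). \tag{19}$$

Since $2\sigma_0^2h\le v(t+h)-v(t-h)\le2ch$, this proves (i).

For (ii), the $\lfloor1/(2h)\rfloor$ variables $L^v_{h,h},L^v_{h,3h},\dots$ are independent and standard normal. Their maximum divided by $\sqrt{2\log(1/h)}$ tends to one in probability, and hence almost surely along a subsequence of $(h_j)$.

For (iii), finiteness follows from (i) and continuity. Since $M^v\ge|L^v_{1/2,1/2}|>0$ almost surely, (i) also shows that the supremum is attained on some $\Delta_{1/j}$. It therefore suffices to exclude atoms for the supremum over each $\Delta_\eta$.

Cover $\Delta_\eta$ by finitely many compact subsets $K$, each with a point $x_0$ such that $r(x)=\operatorname{Cov}(L^v_x,L^v_{x_0})\ge1/2$ on $K$. The process $L^v_x-r(x)L^v_{x_0}$ is independent of $L^v_{x_0}$. Given this process, each of the two variables $\max_K(\pm L^v-\Psi)$ is a strictly monotone function of $L^v_{x_0}$, and so has no atoms. A maximum of finitely many atomless variables is atomless.

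For (iv), $L^{v_n}\to L^v$ uniformly on each $\Delta_\eta$, almost surely. For $h\le\eta$,

$$2s_0h\le v_n(t+h)-v_n(t-h)\le2c\eta+o(1).$$

By (19), the supremum of $|L^{v_n}|-\Psi$ over these windows has nonpositive upper limit as $n\to\infty$ and then $\eta\to0$. Hence $M^{v_n}\to M^v$ almost surely. Since $F^v$ is continuous, the distribution functions converge uniformly. ∎

### A.5. Proofs of Theorem 3.1 and Corollary 3.3

*Proof of Theorem 3.1.* Lemma A.3 gives all the asserted limits with $\Delta_\eta$ in place of $\Delta$, as well as the comparison with $G$. It remains to control $h\le\eta$, letting first $n\to\infty$ and then $\eta\to0$.

(a) Suppose that $w(h)/\sqrt\ell\to\infty$. Since $\varepsilon_n$ is bounded, (8) gives

$$\sup_{h\le\eta,\,t}|\tilde G_{h,t}|/w(h)\le C\sup_{h\le\eta}\sqrt\ell/w(h).$$

The right side tends to zero with $\eta$. By Lemma A.6(i), the corresponding supremum for $L^v$ tends to zero almost surely. Hence the expectations of bounded Lipschitz functionals converge.

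Conversely, suppose that $w(h_j)\le K\sqrt{\log(1/h_j)}$ along some $h_j\to0$. Consider the Lipschitz functional

$$x\mapsto\min\Big\{1,\limsup_{h\to0}\sup_t|x_{h,t}|\Big\}.$$

It vanishes at $\tilde G/w$, because sufficiently small windows are inadmissible. At $L^v/w$ it is at least $\min\{1,\sqrt2/K\}$, by Lemma A.6(ii). Thus convergence fails.

(b) Write $K_n$ and $K$ for the two suprema, and add an index $\eta$ for their restrictions to $\Delta_\eta$. For each $\theta>0$, (8) shows that

$$K_{n,\eta}\le K_n\le\max\{K_{n,\eta},1+\theta\}$$

with probability tending to one in the iterated limit. Moreover, $K_\eta\uparrow K$, and $1\le K<\infty$ by Lemma A.6. Letting $\theta\to0$ proves the claim.

(c) The properties of $M^v$ are in Lemma A.6(iii). For $\ell\ge2$, we have $\Psi(h)\ge\sqrt\ell$ and $\Psi(h)\ge\sqrt{2\ell}-C/\sqrt\ell$. On $E_n$, therefore, (8) implies for admissible pairs with $h\le\eta$ that

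$$|\tilde G_{h,t}|-(1+\gamma_n)\Psi(h)\le C\frac{\log\ell}{\sqrt\ell}+(C\varepsilon_n-\gamma_n)_+\sqrt{\log n}.$$

The last term tends to zero by (7), and the first tends to zero uniformly as $\eta\to0$. Inadmissible pairs contribute at most zero.

The supremum over $\Delta_\eta$ is nonnegative, because $\Psi(1/2)=0$. Its difference from $M_n$ thus tends to zero in probability in the iterated limit. The restricted Gaussian suprema increase to $M^v$, which completes the proof. ∎

*Proof of Corollary 3.3.* By Section 2.2, condition (2) holds and the process is nondegenerate. The functions $u\mapsto n^{-1}\sum_{i\le nu}\operatorname{Var}\xi_i$ are within $c/n$ of $c$-Lipschitz functions. By the Arzelà–Ascoli theorem, every sequence $n\to\infty$ has a subsequence along which (3) holds for some profile $v$. It suffices to argue along such a subsequence.

By (11) and $N_n/n\to1$, we have $\hat v\to v$ uniformly in probability. Each interpolation cell contains $(1+o_P(1))\sqrt n$ life times. Apply (13), with $\lfloor\sqrt n/2\rfloor$ in place of $k_n$, together with

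$$(\xi_i-n/N_n)^2\ge X_i^2/2-(n/N_n-1)^2.$$

It follows that all slopes of $\hat v$ exceed $a_0/8$ with probability tending to one. Lemma A.6(iv) gives $\sup|F^{\hat v}-F^v|\to0$ in probability. By Theorem 3.1(c), $F^{\hat v}(M_n)$ is asymptotically uniform on $[0,1]$. ∎

### A.6. Proofs for Section 4

*Proof of Proposition 4.1.* With $H=nh_n$, choose $B$ such that

$$\sqrt{H\log n}\ll B\ll\min\{H,n^{1/p}\}.$$

Let $\nu$ be the first index with $\xi_\nu>B$. Wald's identity gives $\mathbb ES_\nu=\mu B^p=o(n)$. Hence the two windows starting at $S_\nu-B$ lie in $(0,n]$ with probability tending to one.

The events after $S_\nu$ form a copy of the renewal process, with counting process $N'$. By Lemma A.3, applied with $2H$ in place of $n$,

$$N_{\rm ri}-N_{\rm le}=N'_{2H-B}-2N'_{H-B}-1=B/\mu+O_P(\sqrt H).$$

The estimator $\hat s$ uses only life times after $\xi_\nu$. By (11) and (12), $\hat s^2/H$ therefore converges in probability to a positive constant. At this position, $|G|$ is of order $B/\sqrt H\gg\sqrt{\log n}$. ∎

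*Proof of Proposition 4.2.* Both parts use one construction. Let $0<a\le1/4$, let $q\ge0$ satisfy $d:=4q/a\le a$, and let $m\to\infty$ be an integer of polylogarithmic size. Take independent random signs $e_i$ and Bernoulli$(q)$ variables $\beta_i$. On alternate blocks of $2m$ indices, put

$$\xi_i=3+e_i\qquad\text{and}\qquad\xi_i=3+e_i-d+(4/a)\beta_i.$$

All life times have mean 3. Set $m'=m(3-a-d)/(3+a)$.

For a block of the first kind and the block following it, consider the event that:

- the last $\lfloor m'\rfloor$ signs of the first block sum to within 1 of $am'$;
- the first $m$ signs of the second block sum to within 1 of $-am$;
- the first $m$ variables $\beta_i$ of the second block vanish.

By Stirling's formula, this event has probability

$$\pi\ge(1-q)^m\exp\{-(m+m')I(a)-O(\log m)\},$$

where

$$I(a)=\tfrac{1+a}2\log(1+a)+\tfrac{1-a}2\log(1-a)=a^2/2+a^4/12+O(a^6).$$

With probability tending to one, the first $\lfloor n/(16m)\rfloor$ pairs of blocks end before time $n$. If $n\pi/m\to\infty$, then by independence the event occurs in one of them with probability tending to one.

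Place $nt$ at the event separating these two blocks, and let $H$ be the sum of the next $m$ life times. Then

$$H=m(3-a-d)+O(1)=m'(3+a)+O(1).$$

The life times in the first block lie in $[2,4]$. Hence $N_{\rm ri}=m$ and $N_{\rm le}=m'+O(1)$. Both empirical variances are $1-a^2+O(1/m)$, and the means differ by $2a+d+O(1/m)$. If the pair is admissible, (6) gives

$$\frac{\tilde G_{h,t}^2}2=\frac{(m+m')(2a+d)^2}{8}\cdot\frac{1-\big(\frac{2a+d}{6-d}\big)^2}{1-a^2}+O(1). \tag{20}$$

The second fraction is at least one. Also, $\Psi(h)\le\sqrt{2\log n}$.

(a) Take $q=d=0$ and a small fixed $a$. Choose $m$ with

$$(m+m')I(a)=\log n-\sqrt{\log n}+O(1).$$

Then $n\pi/m\to\infty$, and the pair is admissible if $a$ is small enough. By (20), $\tilde G_{h,t}^2/(2\log n)$ tends to $1+(8/9-1/6)a^2+O(a^4)$, which exceeds one for small $a$. Hence $M_n\to\infty$.

(b) Choose $m$ with $\max\{k_n,\log n\}\ll m\ll(\log n)^{(p-1)/(p-2)}$, and put $q=(a/4)^p$. By continuity, there is $a\sim\sqrt{\log n/m}$ with

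$$(m+m')a^2/2+2mq=\log n.$$

The $p$th moments are bounded, since $(4/a)^pq=1$, and all variances tend uniformly to one. Moreover,

$$mq/\sqrt{\log n}\asymp\big((\log n)^{p-1}/m^{p-2}\big)^{1/2}\to\infty,\qquad ma^4+\log m=o(mq).$$

Thus $\pi\ge n^{-1}e^{(1-o(1))mq}$, and $n\pi/m\to\infty$. The pair is admissible. Since $ad=4q$, (20) gives

$$\tilde G_{h,t}^2/2\ge(m+m')(a^2+ad)/2-O(1)=\log n+(2-o(1))mq.$$

Hence $M_n\ge\sqrt{2\log n+2mq}-\sqrt{2\log n}\to\infty$ with probability tending to one. ∎

*Proof of Proposition 4.3.* Write $H=nh_n$ and $\ell=\log(1/h_n)$.

(a) Consider $\Phi_s$ on its window $(a,a+H]$, and let $S_\nu$ be its first event after $a$. The expected number of events in any unit interval is bounded by a constant. To see this, condition on the first event in that interval and sum (9) over $m$. Splitting according to the position of $S_{\nu-1}$ now gives

$$P(S_\nu-a>y)\le C\sum_{j\ge0}\sup_iP(\xi_i>y+j)\le C/y,\qquad y\ge1.$$

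Thus $S_\nu-a=O_P(1)$.

Given $\nu$ and the past, the subsequent life times are independent and obey the same uniform bounds. For any sequence of starting indices, the compactness argument in the proof of Corollary 3.3 gives subsequences on which (11) and (12) hold, with $H/\mu_s$ in place of $n$. The resulting bounds are therefore uniform in the starting index, and we obtain

$$N_s=H/\mu_s+O_P(\sqrt H),\qquad \sigma_0^2-o_P(1)\le\tilde\sigma_s^2\le\sigma^2+o_P(1).$$

In particular, the pair is admissible with probability tending to one, and $\tilde\mu_s=\mu_s+O_P(H^{-1/2})$. By (6),

$$|\tilde G_{h_n,t_n}|\ge(1-o_P(1))\rho_n\sqrt{2\ell}-O_P(1).$$

Since $\gamma_n\to0$ and $\ell\to\infty$, the claim follows.

(b) We use the usual mixture argument [cf. Dümbgen and Spokoiny (2001)]. Put $K=\lfloor1/(2h_n)\rfloor$ and $d=\rho\sqrt{\ell/H}\to0$. For $j\le K$, let $P_j$ be the Poisson law with rates $1-d$ and $1+d$ on the two windows at $t=(2j-1)h_n$, and rate one elsewhere. These alternatives have $\rho_n\to\rho$.

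Under the unit Poisson law $P_0$, the likelihood ratios $R_j=dP_j/dP_0$ are i.i.d. with mean one. Choose $r\in(1,2]$ with $r\rho^2<1$. Then

$$\log\mathbb E_0R_j^r=H\big((1+d)^r+(1-d)^r-2\big)=(1+o(1))\,r(r-1)\rho^2\ell.$$

For independent centered variables, $\mathbb E|\sum Y_j|^r\le2\sum\mathbb E|Y_j|^r$ [von Bahr and Esseen (1965)]. Since $\log K=\ell+O(1)$, it follows that

$$\mathbb E_0\Big|\frac1K\sum_{j\le K}R_j-1\Big|^r\le CK^{1-r}\,\mathbb E_0R_1^r\to0.$$

The average power of any test under $P_1,\dots,P_K$ therefore differs from its rejection probability under $P_0$ by $o(1)$. Choosing the $j$ with the smallest power proves the claim. ∎

## References

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. Henri Poincaré Probab. Stat.* **48**, 1148–1185.

Csörgő, M., Lin, Z. and Shao, Q.-M. (1994). Studentized increments of partial sums. *Sci. China Ser. A* **37**, 265–276.

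de la Peña, V. H., Klass, M. J. and Lai, T. L. (2004). Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.* **32**, 1902–1933.

Dette, H., Eckle, T. and Vetter, M. (2020). Multiscale change point detection for dependent data. *Scand. J. Stat.* **47**, 1243–1274.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124–152.

Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. *J. R. Stat. Soc. Ser. B* **76**, 495–580.

Fryzlewicz, P. (2024). Narrowest significance pursuit: Inference for multiple change-points in linear models. *J. Amer. Statist. Assoc.* **119**, 1633–1646.

Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cramér-type large deviations for independent random variables. *Ann. Probab.* **31**, 2167–2215.

Kirch, C. and Klein, P. (2023). Moving sum data segmentation for stochastic processes based on invariance. *Statist. Sinica* **33**. arXiv:2101.04651.

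Köhne, J. and Mies, F. (2025). At the edge of Donsker's theorem: Asymptotics of multiscale scan statistics. arXiv:2506.05112.

Levajković, T. and Messer, M. (2023). Multiscale change point detection via gradual bandwidth adjustment in moving sum processes. *Electron. J. Stat.* **17**. arXiv:2103.01060.

Messer, M., Costa, K. M., Roeper, J. and Schneider, G. (2017). Multi-scale detection of rate changes in spike trains with weak dependencies. *J. Comput. Neurosci.* **42**, 187–201.

Messer, M., Kirchner, M., Schiemann, J., Roeper, J., Neininger, R. and Schneider, G. (2014). A multiple filter test for the detection of rate changes in renewal processes with varying variance. *Ann. Appl. Stat.* **8**, 2027–2067.

Pein, F., Sieling, H. and Munk, A. (2017). Heterogeneous change point inference. *J. R. Stat. Soc. Ser. B* **79**, 1207–1227.

Prokhorov, Yu. V. (1956). Convergence of random processes and limit theorems in probability theory. *Theory Probab. Appl.* **1**, 157–214.

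Račkauskas, A. and Suquet, C. (2001). Invariance principles for adaptive self-normalized partial sums processes. *Stochastic Process. Appl.* **95**, 63–81.

Rivera, C. and Walther, G. (2013). Optimal detection of a jump in the intensity of a Poisson process or in a density with likelihood ratio statistics. *Scand. J. Stat.* **40**, 752–769.

Steinebach, J. and Eastwood, V. R. (1995). On extreme value asymptotics for increments of renewal processes. *J. Statist. Plann. Inference* **45**, 301–312.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.* **36**, 299–303.

Walther, G. (2022). Tail bounds for empirically standardized sums. arXiv:2109.06371.

Wu, W., Guo, X. and Zhou, W.-X. (2026). Cramér-type Gaussian and bootstrap approximations for maxima of self-normalized sums. arXiv:2612.20356.
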